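\documentclass{llncs}
\usepackage{amsmath,amssymb,tikz}

\newtheorem{pr}{Problem}
\newcommand{\inp}{\textsf{Input: }}
\newcommand{\ques}{\textsf{Question: }}
\newcommand{\NP}{\mathsf{NP}}

\title{Simpler hardness proofs for stable marriage with ties and restricted edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a stable marriage instance with ties, a free edge may be used by a matching but is unable to block it. Cseh and Heeger proved that deciding whether a strongly stable or a super-stable matching exists is $\NP$-complete when free edges are present, even if the maximum degree is four and the women's lists come from a master list. We give a simpler proof, in which a variable of a Boolean formula is a path on four vertices and a clause is a path on three vertices. The proof also gives more: the maximum degree drops to three, all ties have length two, and a single master list serves both sides.

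We also reprove their theorem that weak stability with one forbidden edge is $\NP$-complete, with all of its restrictions. A short, direct reduction from the independent set problem replaces the earlier chain of reductions.
\end{abstract}

\section{Introduction}

An instance of the \emph{stable marriage problem} is a bipartite graph of men and women, in which every agent ranks his or her neighbors. A matching is \emph{stable} if no two adjacent agents would rather be with each other than keep what the matching gives them. For strict rankings, such a matching always exists~\cite{GS62}. Once rankings contain ties, one has to decide whether an indifferent agent takes part in a deviation. The three possible answers lead to \emph{weak}, \emph{strong} and \emph{super-stability}~\cite{Irv94}.

Individual edges can be given a special status as well. A solution has to contain each \emph{forced} edge and to avoid each \emph{forbidden} edge, while a \emph{free} edge is allowed to violate the stability condition. Cseh and Heeger~\cite{CH20} completed the complexity classification of the nine existence problems that pair a stability notion with a type of restricted edge. Their main theorem settles the two cases that had been open, namely free edges under strong and under super-stability. They also sharpened the known hardness of weak stability with forbidden edges. This paper gives simpler proofs of both theorems.

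\subsection{Literature review}

We recall the results closest to ours, together with the ideas that we take from them. Theorem numbers from~\cite{CH20} refer to its arXiv version.

\paragraph{Ties.} Breaking all ties and applying the theorem of Gale and Shapley~\cite{GS62} produces a weakly stable matching. Manlove et al.~\cite{MIIMM02} showed that the existence of a \emph{perfect} weakly stable matching is $\NP$-complete, starting from a maximal matching problem in subdivision graphs. Halld\'orsson et al.~\cite{HIMY07} derived inapproximability of the maximum size version from vertex cover. Section~\ref{se:weak} follows these papers in using a tie to encode a binary choice. Strongly stable and super-stable matchings may fail to exist, but their existence can be tested in polynomial time~\cite{Irv94,Man13}.

\paragraph{Restricted edges.} With strict lists and free edges, existence is $\NP$-complete in non-bipartite graphs~\cite{CF09}. In bipartite graphs, Askalidis et al.~\cite{AIKMP13} proved it $\NP$-complete to decide whether a perfect solution exists, even for maximum degree three. Their proof builds on a hardness result for weak stability~\cite{IMO09}. We use none of these results.

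\paragraph{Ties and restricted edges.} Forced and forbidden edges are tractable under super-stability~\cite{FIM07} and strong stability~\cite{Kun18}, but not under weak stability~\cite{MIIMM02,Sco05}. Cseh and Heeger~\cite[Theorem~1]{CH20} showed that one forbidden edge in a complete bipartite graph is enough for hardness. They reduce from the perfect matching problem of~\cite{MIIMM02}, and we reuse their way of exploiting a forbidden edge whose end vertices are unpopular.

For free edges, they reduce from a positive 1-in-3 satisfiability problem~\cite[Theorem~3]{CH20}. Their clause gadget is a three-vertex path with an indifferent center. We keep this path and attach it differently. Our variable gadget rests on an edge that blocks when both of its ends are matched outside the gadget, a familiar device that appears for example in~\cite[Theorem~7]{BCK22}. Kamiyama~\cite{Kam24} proved hardness in degree three for a different relaxation of strong stability, in which certain agents cannot block while they are unmatched.

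\subsection{Our contributions}

In Section~\ref{se:weak} we reprove the theorem on a single forbidden edge directly from \textsc{independent set}. The only fact about stable matchings that we import is their existence for strict lists. In particular, the reduction of~\cite{MIIMM02} is no longer needed.

Section~\ref{se:free} contains the new proof of the main theorem, on free edges. Table~\ref{ta:compare} compares it with the original. The variable gadget in~\cite{CH20} has to force three edges to enter the matching all together or not at all. Ours only has to keep a variable and its negation from both being used, and one non-free edge achieves this. As all preferences are read off one list, the proof also answers, for free edges, the question in~\cite{CH20} whether master lists on both sides help. Unless $\mathsf{P}=\NP$, they do not make the problem polynomial-time solvable.

\begin{table}[ht]
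\centering
\begin{tabular}{|l|c|c|}
\hline
 & \cite[Theorem 3]{CH20} & Theorem~\ref{th:free} \\ \hline
variable gadget & 9 vertices, 12 edges & 4 vertices, 3 edges \\
non-free edges per variable gadget & 9 & 1 \\
non-free edges between gadgets & all & none \\
maximum degree & 4 & 3 \\
longest tie in a preference list & 3 & 2 \\
master list & women & men and women \\ \hline
\end{tabular}
\smallskip
\caption{The two reductions for strong and super-stability with free edges.}
\label{ta:compare}
\end{table}

\section{Preliminaries}

Let $G=(U\cup W,E)$ be a bipartite graph with men $U$ and women $W$. Each vertex has a weak order on its neighbors, and strictly prefers any neighbor to being unmatched. We write lists from best to worst and put ties in parentheses. The lists are \emph{derived from a master list} if they are the restrictions of one weak order on $U\cup W$.

\begin{definition}
Let $M$ be a matching and $uw\in E\setminus M$. Each of $u$ and $w$ compares the other with his or her situation in~$M$. The edge $uw$ \emph{super-blocks} $M$ if both find the other at least as good. It \emph{strongly blocks} $M$ if, in addition, at least one of the two preferences is strict, and it \emph{weakly blocks} $M$ if both are strict. Given a set $F\subseteq E$ of free edges, $M$ is \emph{weakly/strongly/super-stable} if no edge outside $F$ blocks it in the corresponding sense.
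\end{definition}

Thus super-stability implies strong stability, which implies weak stability. A matching can be tested against the definition edge by edge, so all matching problems below belong to $\NP$, and we only prove hardness.

\section{Weak stability}
\label{se:weak}

There are no free edges in this section. Theorem~\ref{th:forbidden} is Theorem~1 of~\cite{CH20}.

\begin{pr}\textsc{smt-forbidden-1}\\
\inp A complete bipartite graph, preference lists with ties, and one forbidden edge.\\
\ques Is the forbidden edge avoided by some weakly stable matching?
\end{pr}

\begin{theorem}\label{th:forbidden}
\textsc{smt-forbidden-1} is $\NP$-complete. This holds even if only men have ties, each tie has length two and is at the head of its list, and the two ends of the forbidden edge rank each other last.
\end{theorem}

\begin{proof}
We start from the following $\NP$-complete problem~\cite{GJ79}.

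\begin{pr}\textsc{independent set}\\
\inp A graph $H=(V,A)$ and an integer $k$ with $1\le k\le |V|$.\\
\ques Does $H$ have $k$ pairwise non-adjacent vertices?
\end{pr}

\paragraph{Construction.} The men are the vertices $v\in V$, the edges $e\in A$, and one more man~$u^*$. The women are $d_1,\dots,d_k$ and one woman $y_{e,v}$ for each edge $e$ and each end $v$ of~$e$. Add dummy agents to the smaller side until the sides have equal size. Let $Y_v=\{y_{e,v}: v\in e\in A\}$. The lists are
\[
\begin{array}{r@{\;:\;\;}l@{\qquad\quad}r@{\;:\;\;}l}
e=vv' & (y_{e,v}\ \,y_{e,v'}),\ \ast,\ d_k & y_{e,v} & e,\ v,\ \ast,\ u^*\\[2pt]
v & Y_v,\ d_1,\dots,d_k,\ \ast & d_i & V,\ \ast,\ u^*\\[2pt]
\text{other men} & \ast,\ d_k & \text{other women} & \ast,\ u^*
\end{array}
\]
where $\ast$ stands for all remaining agents of the opposite side, and each of $Y_v$, $V$ and $\ast$ is put in an arbitrary strict order. The forbidden edge is $u^*d_k$. The restrictions in the theorem are visible from the lists.

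\medskip\noindent\textbf{Claim:} $H$ has an independent set of size $k$ if and only if some weakly stable matching avoids $u^*d_k$.

\medskip
($\Rightarrow$) Let $S$ be such a set. An edge $e\in A$ has at most one end $v$ in~$S$. If it has one, break the tie of $e$ in favor of $y_{e,v}$, and otherwise break it arbitrarily. The resulting strict instance has a stable matching $M$~\cite{GS62}, which is weakly stable for the lists with ties.

For $v\in S$ and $e\ni v$, the agents $e$ and $y_{e,v}$ are now mutual first choices, so $M$ matches them. Hence no $v\in S$ has a partner in~$Y_v$. Since $|S|=k$, some $v\in S$ has no partner among $d_1,\dots,d_{k-1}$ either. If $u^*d_k$ were in $M$, then $vd_k$ would weakly block~$M$.

\medskip
($\Leftarrow$) Let $M$ be weakly stable with $u^*d_k\notin M$. The graph is complete and balanced, so $M$ is perfect. Let $ud_k$ and $u^*w$ be its edges at $d_k$ and~$u^*$. Woman $w$ strictly prefers $u$ to~$u^*$. As $uw$ does not block, $d_k$ is not last on the list of $u$, and therefore $u\in V$. This man strictly prefers each of $d_1,\dots,d_{k-1}$ to $d_k$, so these women also have partners in~$V$.

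Let $S\subseteq V$ consist of the $k$ partners of $d_1,\dots,d_k$. If $v\in S$ and $v\in e\in A$, then $v$ strictly prefers $y_{e,v}$ to his partner. So $y_{e,v}$ is matched to $e$, the only man she ranks above~$v$. Since $e$ has only one partner, at most one of its ends lies in~$S$. Thus $S$ is independent.\qed
\end{proof}

The consequence for dense graphs~\cite[Theorem~2]{CH20} follows as in the original paper.

\begin{theorem}\label{th:dense}
It is $\NP$-complete to decide whether $K_{n,n}$ minus one edge has a perfect weakly stable matching, even if only men have ties and each tie has length two and is at the head of its list.
\end{theorem}

\begin{proof}
Delete $u^*d_k$ from the instance above. A weakly stable matching that avoids this edge is perfect, and it stays weakly stable after the deletion. Conversely, a perfect matching of the smaller graph is not blocked by $u^*d_k$, because both ends have better partners.\qed
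\end{proof}

\section{Strong and super-stability}
\label{se:free}

We now come to the main theorem. As in~\cite{CH20}, one name covers the strong and the super-stable version of the problem, and one reduction handles both.

\begin{pr}\textsc{ssmti-free}\\
\inp A bipartite graph, preference lists with ties, and a set $F$ of free edges.\\
\ques Is there a matching that is strongly/super-stable with free edges~$F$?
\end{pr}

\begin{theorem}\label{th:free}
Both versions of \textsc{ssmti-free} are $\NP$-complete. This holds even if the maximum degree is three, all ties have length two, and the lists of all men and women are derived from one master list.
\end{theorem}

\begin{proof}
We use the following standard form of satisfiability.

\begin{pr}\textsc{bounded sat}\\
\inp A CNF formula with one to three literals per clause, in which each variable has at most two positive occurrences and at most one negative occurrence.\\
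\ques Is the formula satisfiable?
\end{pr}

It is $\NP$-complete by Tovey's argument~\cite{Tov84}. In a \textsc{3-sat} formula, replace the $t\ge2$ occurrences of a variable by new variables $x_1,\dots,x_t$, and make them equal by the clauses $\neg x_i\vee x_{i+1}$, with indices modulo~$t$. Each new variable occurs three times and with both signs. Reverse the sign of those that occur negatively twice.

\paragraph{Construction.} Take a path $p'_x\,p_x\,n_x\,n'_x$ for each variable $x$, and a path $a_C\,b_C\,c_C$ for each clause $C$; see Figure~\ref{fi:gadgets}. The vertices $p_x,n'_x$ are men and $p'_x,n_x$ are women. Each occurrence of $x$ is represented by its own vertex, called its \emph{port}: $p_x$ and $p'_x$ serve the positive occurrences, and $n_x$ serves the negative one.

Every port is joined to the path of its clause $C$ by one \emph{interconnecting} edge, as follows. Choose a side that contains at least half of the ports of $C$, and put $b_C$ on this side and $a_C,c_C$ on the other. Join one port from the chosen side to $a_C$ and the remaining ones to~$c_C$. At most one port of $C$ lies on the other side; join it to~$b_C$. The graph is bipartite and has maximum degree at most three.

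The edges $p_xn_x$, $a_Cb_C$ and $b_Cc_C$ are non-free, and \emph{all other edges are free}. All preferences are derived from the master list
\[
\text{all } p'_x \text{ and } n'_x,\qquad \text{then all } p_x \text{ and } n_x,\qquad \text{then all clause vertices}.
\]
The order within each group is arbitrary and strict, except that $a_C$ is tied with $c_C$ for each~$C$. Hence only the vertices $b_C$ have a tie in their lists.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[man/.style={draw,circle,fill=black,inner sep=2pt},
                    woman/.style={draw,circle,fill=white,inner sep=2pt}]
\node[woman,label=below:$p'_x$] (pp) at (0,0) {};
\node[man,label=below:$p_x$] (p) at (1.4,0) {};
\node[woman,label=below:$n_x$] (n) at (2.8,0) {};
\node[man,label=below:$n'_x$] (nn) at (4.2,0) {};
\draw (pp)--(p) (n)--(nn);
\draw[line width=2pt] (p)--(n);
\draw[dashed] (pp)--(0,1.1) (p)--(1.4,1.1) (n)--(2.8,1.1);
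\node[woman,label=above:$a_C$] (a) at (6.5,1.1) {};
\node[man,label=above:$b_C$] (b) at (7.9,1.1) {};
\node[woman,label=above:$c_C$] (c) at (9.3,1.1) {};
\node[man,label=below:$p_x$] (t1) at (6.5,0) {};
\node[woman,label=below:$n_y$] (t2) at (7.9,0) {};
\node[man,label=below:$p_z$] (t3) at (9.3,0) {};
\draw[line width=2pt] (a)--(b) (b)--(c);
\draw[dashed] (a)--(t1) (b)--(t2) (c)--(t3);
\end{tikzpicture}
\caption{The path of a variable $x$, and the path of a clause $C=x\vee\neg y\vee z$ with ports $p_x,n_y,p_z$. Men are black and women are white. Interconnecting edges are dashed. Only the thick edges are non-free.}
\label{fi:gadgets}
\end{figure}

\medskip\noindent\textbf{Claim:} If the formula is satisfiable, then there is a super-stable matching. If there is a strongly stable matching, then the formula is satisfiable.

\medskip
Since super-stable matchings are strongly stable, this proves both versions.

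\medskip
($\Rightarrow$) Fix a satisfying assignment. Put $n_xn'_x$ into $M$ if $x$ is true, and $p_xp'_x$ if $x$ is false. The ports of true literals are still unmatched. For each clause, add the interconnecting edge of one true literal. If this edge ends at $a_C$, also add $b_Cc_C$, and if it ends at $c_C$, also add $a_Cb_C$. The result is a matching.

The edge $p_xn_x$ does not super-block, as one of its ends has its unique first choice. An edge of a clause path is either in $M$, or has an end that is matched to a port and strictly prefers that port. So $M$ is super-stable.

\medskip
($\Leftarrow$) Let $M$ be strongly stable. It contains an edge of each variable path, since otherwise $p_x$ and $n_x$ would strictly prefer each other and $p_xn_x$ would block. Set $x$ to false if $p_xp'_x\in M$, and to true otherwise. In the second case $M$ contains $p_xn_x$ or $n_xn'_x$. In both cases, the ports of false literals are matched inside their variable path.

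Suppose that a clause $C$ has no true literal. Then $M$ uses no interconnecting edge at $C$, so one of $a_C,c_C$ is unmatched. The vertex $b_C$ is unmatched or is matched to the other one of the two, and it ranks them equally. Hence the edge between $b_C$ and the unmatched end strongly blocks $M$, a contradiction.\qed
\end{proof}

The degree bound is best possible unless $\mathsf{P}=\NP$. In a graph of maximum degree two, each component is a path or a cycle. Whether an edge blocks depends only on which of itself and its two adjacent edges are in the matching, so dynamic programming along each component solves the problem in polynomial time.

The completion argument of~\cite[Proposition~1]{CH20} carries our result over to complete graphs, where it lowers the tie length from three to two. It does not preserve the master list.

\begin{proposition}
Both versions of \textsc{ssmti-free} are $\NP$-complete in complete bipartite graphs in which all ties have length two.
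\end{proposition}

\begin{proof}
Let $E$ be the edge set of an instance from Theorem~\ref{th:free}. Add every missing man--woman pair as a free edge, and append the new neighbors to each list in strict order. Compared with an old neighbor, having a new neighbor as a partner and being unmatched are both strictly worse. So an edge of $E$ blocks a matching $M$ of the new instance exactly if it blocks $M\cap E$ in the old one. Hence the two instances have the same answer.\qed
\end{proof}

\section{Conclusion}

The hardness theorems of Cseh and Heeger follow from two short reductions, one from \textsc{independent set} and one from satisfiability. For free edges, the smaller gadgets also give the optimal degree bound and a master list common to both sides. Our reduction for a single forbidden edge relies on long preference lists, so it leaves untouched their question about that problem in graphs of bounded degree.

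\end{document}
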